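# The Smallest Attainable Minimum Distance Index for Sublinearly Many Signals with Unknown Laws

Claude

*Autonomous unpublished manuscript*

### Abstract

We study complex valued linear blind source separation from $n$ observations on $p$ sensors, where $p/n\to1-\alpha\in(0,1)$. The sources are $d=o(n)$ independent stationary signals and $p-d$ components of white Gaussian noise. The signals are square integrable functions of i.i.d. sequences, satisfy a density bound and follow finitely many distinct laws. For all but countably many $\alpha$, we show that no estimator has a worst-case squared minimum distance index asymptotically below the average of $1/(1+r_j)$, where $r_j$ solves a scalar maximization problem involving only the $j$th signal. If no two signals are Gaussian with the same law up to a phase, then one affine equivariant estimator attains this bound without being given the signal laws. The estimator is randomized and is not computationally efficient. Attainability can fail when $d$ is any fixed fraction of $n$.

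*Keywords:* blind source separation, minimum distance index, minimax risk, high-dimensional asymptotics.

## 1. Introduction

In blind source separation (BSS), a sensor array records an unknown linear mixture of latent sources. Often only some of the sources are signals and the others are noise. The minimum distance index (MDI) of Ilmonen, Nordhausen, Oja, and Ollila (2010) was adapted to this setting by Lietzén, Virta, Nordhausen, and Ilmonen (2020), who related it to signal-to-noise ratios and found its limiting distribution for a given estimator in a fixed dimension. The index is used to rank methods. Here we ask how small any method can make it when the number of sensors is comparable to the sample size.

Efficiency in a fixed dimension is well understood, see Chen and Bickel (2006) and, for the extraction of one complex signal, Kautský, Koldovský, Tichavský, and Zarzoso (2019). In a growing dimension, Auddy and Yuan (2023) give minimax rates, up to constants, for i.i.d. sources with nonzero kurtoses. Davis, Díaz, and Wang (2021) treat Gaussian mixtures with unknown covariance when $n/p\to\infty$.

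Exact limits in the proportional regime are known for Bayesian models with given distributions and a bounded number of hidden directions, see Barbier *et al.* (2019); Aubin *et al.* (2018); Maillard *et al.* (2020). For symmetric matrix factorization, Barbier, Ko, and Rahman (2024) reduce a slowly growing rank to rank one.

We show that, for all but countably many values of $\alpha=1-\lim p/n$, the minimax squared MDI is asymptotically

$$\frac1d\sum_{j=1}^d\frac1{1+r_j},\qquad r_j=\operatorname*{arg\,max}_{r\ge0}\Big\{\alpha\log\Big(1+\frac r\alpha\Big)-J_j(r)\Big\}.$$

Here $J_j(r)$ is the information rate of the $j$th signal in white noise at signal-to-noise ratio $r$. The assumptions are listed in Section 2: white Gaussian noise, and independent, identifiable signals that are functions of i.i.d. sequences, obey a density bound and follow finitely many laws. The result goes beyond the work above in three ways.

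- The number of signals may be any $d=o(n)$, and this range is sharp.
- Non-Gaussianity, non-circularity and serial dependence enter through one formula. No mixing rate is needed, and no moment beyond the second.
- A single estimator attains the limit for all admissible signal laws. Knowing the laws is therefore asymptotically of no help.

The proof draws on the Hamilton–Jacobi method of Mourrat (2020) and Chen, Mourrat, and Xia (2022), the one-measurement increments of Reeves and Pfister (2016), and decorrelation by a weak Gaussian observation, see El Alaoui and Montanari (2022). Our main technical contribution is a version of these arguments that is uniform over $d=o(n)$.

Sections 2–4 present the model, the main theorem and its interpretation. Sections 5–7 contain the proof.

## 2. Complex valued BSS model with many sensors

We observe

$$\mathbf x_t=\Omega\,\big(z_1(t),\dots,z_d(t),\mathbf z_0(t)^\top\big)^\top,\qquad t=1,\dots,n,\tag{1}$$

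where $\Omega\in\mathbb C^{p\times p}$ is unknown and invertible. The quantities $p$, $d$ and $\Omega$ may depend on $n$. We use the following assumptions.

**(A1)** $p/n\to1-\alpha$ with $\alpha\in(0,1)$, and $1\le d=o(n)$. The vectors $\mathbf z_0(t)$ are i.i.d. standard complex Gaussian and independent of the signals.

**(A2)** The signals are mutually independent, centered and of unit variance. Their laws belong to a finite set that does not depend on $n$. Each has the form $z_j(t)=g_j\big((\zeta_{j,t+i})_{i\in\mathbb Z}\big)$, with $g_j$ measurable and $\zeta_{j,t}$ i.i.d. real standard normal.

**(A3)** For some $L\ge1$ and all $j,k$, the vector $z_j(1{:}k)=(z_j(1),\dots,z_j(k))$ has a density bounded by $L^k$.

**(A4)** No two signals are Gaussian processes whose laws agree up to a constant phase factor.

Normality of the $\zeta_{j,t}$ is no restriction, since every real random variable is in law a function of a normal one. Assumptions (A2) and (A3) hold for standardized i.i.d. sequences with a bounded density, and for causal linear processes driven by such sequences, including those with long memory. In (A4), Gaussian means that the real and imaginary parts are jointly Gaussian. Two signals violating (A4) can be mixed without changing their joint law.

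For an estimate $\hat\Gamma\in\mathbb C^{d\times p}$, let $\hat G=\hat\Gamma\Omega$ be the gain matrix. By Lietzén *et al.* (2020, Theorem 3),

$$\mathrm{MD}^2(\hat\Gamma)=1-\frac1d\max_\pi\sum_{j=1}^d\frac{|\hat G_{\pi(j)j}|^2}{\sum_{h=1}^p|\hat G_{\pi(j)h}|^2},\tag{2}$$

where $\pi$ runs over permutations and $0/0=0$. Estimators may be randomized. An estimator is affine equivariant if replacing each $\mathbf x_t$ by $A\mathbf x_t$ replaces $\hat\Gamma$ by $\hat\Gamma A^{-1}$. The law of its gain matrix then does not depend on $\Omega$.

We write $\|\cdot\|$ for the operator norm, $s_{\min}$ for the least singular value, $P_+$ for the positive part of a Hermitian matrix, and $P_{\mathcal S}$ for the orthogonal projection onto $\mathcal S$. An isometry is a matrix with orthonormal columns. The relation $A\approx B$ means $\|A-B\|_F^2=o_p(d)$. Mutual information is MI, relative entropy is KL, and $\gamma$ is the standard complex Gaussian law in any dimension. The letters $W,W'$ denote fresh independent arrays with law $\gamma$.

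## 3. The smallest attainable MDI

For a square integrable random array $\xi$, put $\mathcal J(\xi)=\mathrm{MI}(\xi;\xi+W)$. We often use the identity of Guo, Shamai, and Verdú (2005),

$$\frac{d}{dr}\mathcal J(\sqrt r\xi)=\mathbb E\big\|\xi-\mathbb E[\xi\mid\sqrt r\xi+W]\big\|_F^2,\tag{3}$$

and its conditional version. It shows that $\mathcal J(\sqrt r\xi)$ is concave in $r$ and at most $r\,\mathbb E\|\xi\|_F^2$.

**Definition 1.** Let $J_j(r)=\lim_k k^{-1}\mathcal J(\sqrt r\,z_j(1{:}k))$, which exists by subadditivity, and let

$$\phi_j(r)=\alpha\log(1+r/\alpha)-J_j(r),\qquad r\ge0.$$

We call $\alpha$ *regular* if $\phi_j$ has a unique maximizer $r_j$ for each of the signal laws.

**Lemma 2.** *Under (A2) and (A3), all but countably many $\alpha\in(0,1)$ are regular. If $\alpha'\to\alpha$ with $\alpha$ regular, then the maximizers for $\alpha'$ tend to $r_j$.*

*Proof of Lemma 2.* By (A3),

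$$\mathcal J(\sqrt r\,z_j(1{:}k))\ge k\log\{r/(\pi eL)\}.\tag{4}$$

Hence $\phi_j(r)\to-\infty$, locally uniformly in $\alpha$. Together with continuity, this gives the existence of maximizers and the second claim.

For $r>0$ we have $\partial_\alpha\partial_r\{\alpha\log(1+r/\alpha)\}>0$. Thus every maximizer for $\alpha$ is at most every maximizer for any $\alpha'>\alpha$. The open intervals between the smallest and the largest maximizer are therefore disjoint, and only countably many are nonempty. □

**Theorem 3.** *Assume (A1)–(A3), let $\alpha$ be regular, and put $\mathfrak m_n=d^{-1}\sum_{j=1}^d(1+r_j)^{-1}$.*

*(i) There is a distribution for $\Omega$, depending only on $p,d,\alpha$, under which every sequence of estimators satisfies*

$$\mathrm{MD}^2(\hat\Gamma)\ge\mathfrak m_n-o_p(1).$$

*The estimators may use the signal laws. For affine equivariant estimators, the bound holds for every sequence of mixing matrices.*

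*(ii) There is an affine equivariant estimator, using only the data and $d$, such that whenever (A4) also holds,*

$$\mathrm{MD}^2(\hat\Gamma)=\mathfrak m_n+o_p(1).$$

*In particular, under (A1)–(A4), $\ \inf_{\hat\Gamma}\sup_\Omega\mathbb E\,\mathrm{MD}^2(\hat\Gamma)=\mathfrak m_n+o(1)$.*

Part (i) is proved in Section 6 and part (ii) in Section 7.

## 4. Interpretation of the limit

The term $\alpha\log(1+r/\alpha)$ is the capacity of a Gaussian channel with power $r$ and bandwidth $\alpha$. The number $r_j$ is the power at which this capacity exceeds the information rate of the signal by the most. An output $z_j+r_j^{-1/2}W$ has signal-to-noise ratio $1+r_j$ in the convention of Lietzén *et al.* (2020). As in their Theorem 8, $\mathfrak m_n$ is the reciprocal of the harmonic mean of these ratios.

**Corollary 4.** *Consider one signal law satisfying (A2) and (A3), and omit the index $j$.*

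*(i) Let $\alpha^*=\sup\{a\in(0,1]: a\log(1+r/a)\le J(r)\text{ for all }r\}$, with $\sup\emptyset=0$. For $\alpha<\alpha^*$ the only maximizer is zero. For $\alpha>\alpha^*$ every maximizer is positive.*

*(ii) For a circular Gaussian signal with autocorrelations $c(h)$, every $\alpha$ is regular, and $r>0$ if and only if $\alpha\sum_{h\in\mathbb Z}|c(h)|^2>1$. For an AR(1) signal with coefficient $a$,*

$$r=\frac{2\alpha(\alpha b-1)_+}{1-\alpha^2},\qquad b=\frac{1+|a|^2}{1-|a|^2}.$$

*(iii) For an i.i.d. signal with density $f$ and Fisher information $\kappa=\mathbb E|\partial_{\bar z}\log f|^2\in(1,\infty)$, every choice of maximizers satisfies $(1-\alpha)r\to\kappa-1$ as $\alpha\to1$.*

*Proof of Corollary 4.* Part (i) holds because $a\log(1+r/a)$ is strictly increasing in $a$ for $r>0$.

In (ii), the signal has a spectral density $f>0$, and $J(r)=\int\log(1+rf)$, with the integral normalized so that $\int f=1$. The derivative $\phi'(r)$ has the sign of $1/J'(r)-1-r/\alpha$. This function is concave, since $1/J'$ is a harmonic mean of affine functions. It is analytic for $r>0$, vanishes at zero with slope $\int f^2-1/\alpha$, and tends to $-\infty$. The first claim follows by Parseval's identity. For AR(1), $1/J'(r)=(r^2+2br+1)^{1/2}$, which gives the formula.

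In (iii), $\log(1+r)-J(r)$ is strictly increasing by (3), so the maximizers tend to infinity as $\alpha\to1$. We have $J'(r)=1/r-\kappa_r/r^2$, where $\kappa_r\uparrow\kappa$ is the Fisher information of $z(1)+r^{-1/2}W$. The equation $\phi'(r)=0$ reads $\kappa_r=r\{\alpha+(1-\alpha)r\}/(\alpha+r)$, and the claim follows. □

Part (iii) recovers the Cramér–Rao value $p/\{n(\kappa-1)\}$ of Kautský *et al.* (2019) as the small-$p/n$ limit of the squared index. By part (ii), a Gaussian signal whose autocorrelations are not square summable can be partly recovered at every ratio $n/p>1$. Table 1 compares the exact limit with its first-order approximation.

Table 1: The smallest attainable MDI for one circular Gaussian AR(1) signal with $|a|^2=1/2$.

| $n/p$ | 1.5 | 2 | 4 | 10 | 100 |
|---|---|---|---|---|---|
| Exact limit | 1 | 0.775 | 0.435 | 0.242 | 0.071 |
| $\{p/(n(b-1))\}^{1/2}$ | 0.577 | 0.500 | 0.354 | 0.224 | 0.071 |

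We next show that the range $d=o(n)$ cannot be enlarged.

**Proposition 5.** *Let $0<\delta<1-\alpha$, and replace $d=o(n)$ in (A1) by $d=\lfloor\delta n\rfloor$. There are $r>0$ and a common signal law satisfying (A2)–(A4) such that all maximizers of $\phi$ are at least $r$, but*

$$\liminf_n\ \inf_{\hat\Gamma}\sup_\Omega\mathbb E\,\mathrm{MD}^2(\hat\Gamma)>\frac1{1+r}.$$

*Proof of Proposition 5.* Start from a Gaussian AR(1) law with maximizer $r>0$. Replace its innovations by centered non-Gaussian ones with the same variance, a bounded density, and relative entropy at most $\eta$ from the Gaussian ones. By (3) and comparison with the best linear estimator, $J'$ can only decrease. Hence all new maximizers are at least $r$.

Let $\Omega=\operatorname{diag}(O,I)$, with $O$ uniform on the unitary $d\times d$ matrices. Under the Gaussian law, the data are independent of $O$. For fixed data and $\pi$, the square root of the sum in (2) is a 1-Lipschitz function of $O$ with second moment at most one. Such a function exceeds its mean by $t$ with probability at most $e^{-cdt^2}$ (Meckes 2019, Theorem 5.17). Thus, for large $d$,

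$$\mathbb P(\mathrm{MD}^2\le1-\varepsilon)\le d!\,e^{-c\varepsilon d^2/2}.$$

The non-Gaussian model has relative entropy at most $d(\eta n+O(1))$ from the Gaussian one. By data processing, the same event has probability at most $C\eta/(\varepsilon\delta)+o(1)$ in that model. Choose $\varepsilon$ and then $\eta$ small. □

## 5. Asymptotic behavior of an auxiliary model

For $R,S\succeq0$, observing both $\xi R^{1/2}+W$ and $\xi S^{1/2}+W'$ is equivalent, by sufficiency, to observing $\xi(R+S)^{1/2}+W$. We begin with two properties of $\mathcal J$. The second follows the proof of the entropy power inequality by Verdú and Guo (2006).

**Lemma 6.** *(i) $|\mathcal J(\xi)^{1/2}-\mathcal J(\xi')^{1/2}|\le(\mathbb E\|\xi-\xi'\|_F^2)^{1/2}$.*

*(ii) Let $Z$ have independent columns $Z_j$. Let $R=\sum_k\lambda_kv_kv_k^*\succeq0$ be an eigendecomposition and put $\pi_{jk}=|(v_k)_j|^2$. Then $\mathcal J(ZR^{1/2})\ge\sum_{j,k}\pi_{jk}\,\mathcal J(\sqrt{\lambda_k}Z_j)$.*

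*Proof of Lemma 6.* The sum of $\xi'+\sqrt{1-t}\,W$ and $\xi-\xi'+\sqrt t\,W'$ is $\xi$ plus standard noise. By data processing and concavity,

$$\mathcal J(\xi)\le\mathcal J(\xi')/(1-t)+\mathbb E\|\xi-\xi'\|_F^2/t.$$

Optimizing over $t$ gives (i).

For (ii), let $R_t=\sum_k\min(t,\lambda_k)v_kv_k^*$. By (3), the derivative of $\mathcal J(ZR_t^{1/2})$ is the sum, over $\lambda_k>t$, of the mean squared errors of $Zv_k$ given $ZR_t^{1/2}+W$. Since $R_t\preceq tI$, these errors can only decrease if we observe $\sqrt tZ+W$ instead. The columns are then conditionally independent, so the $k$th error becomes $\sum_j\pi_{jk}\frac d{dt}\mathcal J(\sqrt tZ_j)$. Integrate over $t$. □

In the rest of this section, $\nu\to\infty$, $m/\nu\to\alpha$, $d=o(\nu)$, $d\le N=O(\nu)$, and $\beta\in(0,1)$ is fixed. Let $X$ be a random $N\times d$ matrix with $\|X\|\le1$. We assume that $X$ is an $O(\nu^{-1/2})$-Lipschitz function, in Frobenius norm, of a standard Gaussian vector. With an independent $N\times m$ matrix $B\sim\gamma$, put

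$$A=(a_1,\dots,a_m)=(I-\beta XX^*)^{1/2}B,\qquad Y_R=\sqrt\nu XR^{1/2}+W.$$

When $X$ is nearly an isometry and $\beta$ is near one, the $a_i$ are random vectors nearly orthogonal to $X$.

Let $\nu F(k,R)$ be the relative entropy of $(a_1,\dots,a_k,Y_R)$ from $\gamma$, and let $\mathcal G$ be the σ-field of these observations. Write $\bar X=\mathbb E[X\mid\mathcal G]$ and $Q=\bar X^*\bar X$. When we also condition on a random element $T$, we write $\bar X_T$ and $Q_T$. By (3), for $E\succeq0$, the function $s\mapsto F(k,R+sE)$ is convex, and

$$\partial_sF(k,R+sE)\big|_{s=0}=\mathbb E\operatorname{tr}(EQ)\in[0,\operatorname{tr}E].\tag{5}$$

Thus $F(k,\cdot)$ is nondecreasing and $\sqrt d$-Lipschitz in Frobenius norm. By the chain rule and convexity,

$$\Delta(k,R):=\nu\{F(k+1,R)-F(k,R)\}=\mathbb E\,\mathrm{KL}(\mathbb P_{a_{k+1}\mid\mathcal G}\,\|\,\gamma)\in[0,Cd].\tag{6}$$

Let $\mathcal D=\{\Lambda:0\preceq\Lambda\preceq(1-\beta)^{-1}I\}$ and $\ell(\Lambda)=\operatorname{tr}\Lambda-\log\det(I+\Lambda)$. For Hermitian $P$, define

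$$H(P)=\max_{\Lambda\in\mathcal D}\{\beta\operatorname{tr}(\Lambda P)-\ell(\Lambda)\}.$$

Then

$$H(P')\le H(P)+(1-\beta)^{-1}\operatorname{tr}(P'-P)_+.\tag{7}$$

For $0\preceq Q\preceq I$, we have $H(Q)=-\beta\operatorname{tr}Q-\log\det(I-\beta Q)$. This is the relative entropy from $\gamma$ of the circular Gaussian law with covariance $I-\beta Q$.

The next lemma bounds the effect of side information.

**Lemma 7.** *Fix $s\in(0,1]$ and $K<\infty$. Uniformly over $k\le m$, over $R\succeq0$ and Hermitian $P$ with $\|R\|_F,\|P\|_F\le K\sqrt d$, and over all $T$,*

$$\mathbb E\operatorname{tr}(Q_T-P)_+\le\max_{0\preceq E\preceq I}\Big\{\frac{F(k,R+sE)-F(k,R)}s-\operatorname{tr}(EP)\Big\}+\frac{\mathrm{MI}(X;T\mid\mathcal G)}{\nu s}+o(d).$$

*Proof of Lemma 7.* Take an $\eta$-net $\mathcal E$ of $\{0\preceq E\preceq I\}$ in operator norm, with $\log|\mathcal E|\le d^2\log(3/\eta)$. Put $Y'_E=\sqrt{\nu s}XE^{1/2}+W'$, with the same $W'$ for all $E$. Let $\mathcal L_E$ be the logarithm of the $\gamma$-density of $(a_1,\dots,a_k,Y_R,Y'_E)$ at the observed values. Thus $\mathbb E\mathcal L_E=\nu F(k,R+sE)$.

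Let $\hat E$ maximize $\operatorname{tr}\{E(Q_T-P)\}$ over $\mathcal E$. The maximum is at least $\operatorname{tr}(Q_T-P)_+-C\eta d$. A law with mean $\mu$ has relative entropy at least $\|\mu\|_F^2$ from $\gamma$. Apply this to the law of $Y'_{\hat E}$ given $(\mathcal G,T)$, and factor out the density that $Y'_E$ has given $\mathcal G$ alone, taken at $E=\hat E$. By data processing,

$$\nu s\,\mathbb E\operatorname{tr}(\hat EQ_T)\le\mathrm{MI}(X;T\mid\mathcal G)+\mathbb E\mathcal L_{\hat E}-\nu F(k,R).$$

As $\eta$ is arbitrary, it remains to show that $\mathbb E\max_{\mathcal E}(\mathcal L_E-\mathbb E\mathcal L_E)=o(\nu d)$.

We have $\mathcal L_E=\log\int e^{u(y)}\mathbb P_X(dy)$. Here $u(y)$ is the sum of

$$-k\log\det(I-\beta y^*y)-\beta\sum_{i\le k}a_i^*y(I-\beta y^*y)^{-1}y^*a_i,$$

of $2\operatorname{Re}\operatorname{tr}\{y^*(\nu XR+\sqrt\nu WR^{1/2})\}-\nu\operatorname{tr}(yRy^*)$, and of the same expression with $(sE,W')$ in place of $(R,W)$. Every $y$ has rank at most $d$ and norm at most one. On the convex set $\{\|B\|\le C\sqrt\nu\}$, each $u(y)$ is therefore a $C'\sqrt{\nu d}$-Lipschitz function of the underlying Gaussian variables, and so is $\mathcal L_E$.

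For large $C$, this set has probability tending to one. Also, $\max_{\mathcal E}|\mathcal L_E|$ is $O(\nu d)$ in $L^2$. We may thus replace $B$ by its metric projection onto the set at a cost of $o(\nu d)$. Gaussian concentration then bounds the expected maximum by $C(\nu d\log|\mathcal E|)^{1/2}$, which is $o(\nu d)$ since $d=o(\nu)$. □

We next evaluate the increments (6).

**Lemma 8.** *For every $k<m$ and $R\succeq0$ there is a $T$ with $\mathrm{MI}(X;T\mid\mathcal G)=o(\nu d)$ such that*

$$\mathbb EH(Q)\le\Delta(k,R)\le\mathbb EH(Q_T)+o(d).$$

*The error terms are uniform in $k$ and $R$.*

*Proof of Lemma 8.* Write $a=a_{k+1}$. Its second moment matrix given $\mathcal G$ is $I-\beta\,\mathbb E[XX^*\mid\mathcal G]\preceq I-\beta\bar X\bar X^*$. The Gaussian maximum entropy property gives the lower bound.

For the upper bound, put

$$\sigma^2=(d/\nu)^{1/3},\qquad g=\beta(I-\beta X^*X)^{-1}X^*a,\qquad\tilde g=g+\sigma W.$$

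Given $X$, the vector $g\in\mathbb C^d$ is Gaussian with bounded covariance. Hence $\mathrm{MI}(X;a,\tilde g\mid\mathcal G)\le Cd/\sigma^2$.

For $s\le\sigma^2$, let $T_s=\sqrt{\nu s}X+W'$. Let $\Sigma_s$ be the covariance matrix of $\operatorname{vec}X$ given $(\mathcal G,T_s)$, and let

$$D_s=\mathbb E[X\mid\mathcal G,T_s,a,\tilde g]-\mathbb E[X\mid\mathcal G,T_s].$$

We claim that

$$\nu\int_0^{\sigma^2}\mathbb E\|D_s\|_F^2\,ds\le\frac{Cd}{\sigma^2},\qquad\nu\int_0^{\sigma^2}\mathbb E\|\Sigma_s\|_F^2\,ds\le d.$$

By (3), the first left side equals $\mathrm{MI}(T_{\sigma^2};a,\tilde g\mid\mathcal G)$, which is at most $\mathrm{MI}(X;a,\tilde g\mid\mathcal G)$. For the second, linear estimation gives $\mathbb E\operatorname{tr}\Sigma_{s+t}\le\mathbb E\operatorname{tr}\{\Sigma_s(I+\nu t\Sigma_s)^{-1}\}$. So $\mathbb E\operatorname{tr}\Sigma_s\in[0,d]$ decreases at rate at least $\nu\mathbb E\|\Sigma_s\|_F^2$.

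Consequently, some $s\le\sigma^2$ has $\mathbb E\|D_s\|_F^2+\mathbb E\|\Sigma_s\|_F^2\le C\sigma^2\to0$. Take $T=T_s$. Then $\mathrm{MI}(X;T\mid\mathcal G)\le\nu\sigma^2d$, and conditioning on $T$ in (6) can only increase the right side.

Let $w$ be the $\gamma$-density of $a$ given $(\mathcal G,T)$. Differentiating under the integral,

$$-\partial_{\bar a}\log w=\mathbb E[Xg\mid\mathcal G,T,a]=\mathbb E[\bar X_T\tilde g+D_s\tilde g-\sigma XW\mid\mathcal G,T,a].$$

Let $O$ be a $(\mathcal G,T)$-measurable $N\times d$ isometry whose range contains that of $\bar X_T$. Since $\|D_s\|\le2$ and $\mathbb E\|\tilde g\|^4\le Cd^2$,

$$\mathbb E\|(I-OO^*)\partial_{\bar a}\log w\|^2\le2\,\mathbb E\big(\|D_s\|^2\|\tilde g\|^2\big)+2\sigma^2d=o(d).$$

Apply the Gaussian logarithmic Sobolev inequality conditionally on $O^*a$, and then the convexity of relative entropy. This gives

$$\Delta(k,R)\le\mathbb E\,\mathrm{KL}(\mathbb P_{O^*a\mid\mathcal G,T}\,\|\,\gamma)+o(d)\le\mathbb EH(X^*OO^*X)+o(d).$$

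Finally, $X\mapsto OO^*X$ is a projection of rank $d^2$, so $\mathbb E\|O^*(X-\bar X_T)\|_F^2\le d\,\mathbb E\|\Sigma_s\|_F=o(d)$. By (7), we may replace $X^*OO^*X$ by $Q_T$. □

**Theorem 9.** *Let $f(t,R)=\max_{\Lambda\in\mathcal D}\{F(0,R+t\beta\Lambda)-t\ell(\Lambda)\}$. Then $F(m,R)=f(\alpha,R)+o(d)$, uniformly over $0\preceq R\preceq I$.*

*Proof of Theorem 9.* As $f$ is $Cd$-Lipschitz in $t$, we may replace $\alpha$ by $m/\nu$.

For the lower bound, fix $\Lambda\in\mathcal D$ and set $F_k(u)=\varepsilon^{-1}\int_0^\varepsilon F(k,R+(u+v)\beta\Lambda)\,dv$. By (5) and Lemma 8,

$$\nu\{F_{k+1}(u)-F_k(u)\}\ge F_k'(u)-\ell(\Lambda),\qquad F_k''\le Cd/\varepsilon.$$

Thus $F_{k+1}(u)\ge F_k(u+1/\nu)-\ell(\Lambda)/\nu-Cd/(\varepsilon\nu^2)$. Iterate this $m$ times and take $\varepsilon=\nu^{-1/2}$.

For the upper bound we double the variables, as in the comparison principle for viscosity solutions. Convexity of $\ell$ and $\mathcal D$ gives

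$$f(t+u,R)\ge f(t,R+u\beta\Lambda)-u\ell(\Lambda),\qquad\Lambda\in\mathcal D.\tag{8}$$

Fix $\varepsilon\in(0,1)$. Over $0\le k\le m$ and $R,R'\succeq0$, maximize

$$\Xi(k,R,R')=F(k,R)-f\Big(\frac k\nu,R'\Big)-\frac{\|R-R'\|_F^2}{2\varepsilon}-\varepsilon\sqrt d\,\|R\|_F-\frac{3\varepsilon dk}{(1-\beta)\nu}.$$

We have $\Xi(0,0,0)=0$ and $F(k,R)-f(k/\nu,R)\le Cd$, and $f(t,\cdot)$ is $\sqrt d$-Lipschitz. A maximizer $(k,R,R')$ therefore exists and has $\|R\|_F\le C\sqrt d/\varepsilon$. Comparison with $(k,R,R)$ shows that $P=(R-R')/\varepsilon$ has $\|P\|_F\le2\sqrt d$.

Suppose that $k\ge1$. Compare with $(k-1,R,R'+\beta\Lambda/\nu)$, use (8), and optimize over $\Lambda$. We obtain

$$\Delta(k-1,R)\ge H(P)+3\varepsilon d/(1-\beta)-o(d).$$

Next compare with $(k,R+sE,R')$, where $s=\varepsilon^2$ and $0\preceq E\preceq I$. This gives

$$s^{-1}\{F(k,R+sE)-F(k,R)\}-\operatorname{tr}(EP)\le2\varepsilon d.$$

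By (6), the same holds at $k-1$ up to $o(d)$. Lemmas 7 and 8, together with (7), now yield

$$\Delta(k-1,R)\le H(P)+2\varepsilon d/(1-\beta)+o(d).$$

For large $\nu$ the two bounds on $\Delta$ are contradictory. Hence $k=0$, and then $\max\Xi\le\varepsilon d/2$. Evaluating $\Xi$ at $(m,R,R)$ for any $R\preceq I$ gives $F(m,R)\le f(m/\nu,R)+C\varepsilon d$. □

## 6. A lower bound for all estimators

From now on we assume (A1)–(A3) and that $\alpha$ is regular. Put

$$q(r)=\frac r{\alpha+r},\qquad\rho_j=\frac{r_j}{1+r_j},\qquad D_q=\operatorname{diag}(q(r_j)),\qquad D_\rho=\operatorname{diag}(\rho_j).$$

We treat two experiments together. In the *plain* one, the rows of the $N\times p$ matrix $(Z\ Z_0)$ are the $n$ source vectors, $Z$ holds the $d$ signals, and $N=\nu=n$.

In the *extended* one, we append $p$ rows of independent centered circular Gaussian entries. Their variance is $1/\alpha$ in $Z$ and one in $Z_0$. Here $N=n+p$ and $\nu=n/\alpha$. The appended rows will generate the least favorable mixing matrix.

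In both experiments, $m=N-p$ satisfies $m/\nu\to\alpha$, and each column $Z_j$ has $\mathbb E\|Z_j\|^2/\nu\to1$. Moreover, locally uniformly,

$$\varphi_j(r):=\alpha\log(1+r/\alpha)-\mathcal J(\sqrt rZ_j)/\nu\ \longrightarrow\ \varkappa\,\phi_j(r).\tag{9}$$

In the plain experiment $\varkappa=1$. In the extended one $\varkappa=\alpha$, because the appended rows add $p\log(1+r/\alpha)$ to $\mathcal J$. By (4), $\varphi_j(r)\le C-c\log(1+r)$ for large $n$.

Let $V$ be the column space of $(Z\ Z_0)$, and let $U=Z(Z^*Z)^{-1/2}$. Given $Z$, the space $V$ is uniform among the $p$-dimensional subspaces that contain the columns of $U$.

Call a Lipschitz map $\mathbb R^\tau\to\mathbb C^\tau$ a *block map* if, under the standard normal law, it has mean zero and mean squared norm $\tau$. Fix an enumerated countable family of block maps that is $L^2$-dense among them for each $\tau$.

**Lemma 10.** *Let $d=o(k)$.*

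*(i) Let $Z$ contain $k$ consecutive observations of the signals, and let $\varepsilon>0$. For every sufficiently large fixed $\tau$, there is a matrix $Z'$, obtained by applying maps of the family to consecutive length-$\tau$ blocks of the $\zeta_{j,t}$, with*

$$\mathbb E\|Z_j-Z'_j\|^2\le\varepsilon^2k+\tau\quad\text{for all }j.$$

*The extreme singular values of $Z'/\sqrt k$ tend to one in $L^2$.*

*(ii) Let a $k\times d$ matrix $Z$ have independent columns with densities bounded by $L^k$. For some $c=c(L)>0$ and all large $k$,*

$$\mathbb P\big(s_{\min}(Z)^2\le ck,\ \|Z\|_F^2\le2kd\big)\le2^{-k}.$$

*Proof of Lemma 10.* Approximate each $g_j$ in $L^2$ by a Lipschitz function of finitely many coordinates. Take $\tau$ much larger than this window and put zeros near the block ends. Then center, rescale and pass to a nearby member of the family. Leftover rows are set to zero.

For a unit vector $\theta$, the norm $\|Z'\theta\|$ is an $O(1)$-Lipschitz function of the $\zeta_{j,t}$, and $\mathbb E\|Z'\theta\|^2=k+O(\tau)$. Gaussian concentration on a net of $e^{O(d)}$ points proves (i). The same argument, with the appropriate normalization, applies when Gaussian rows or $O(d)$ Gaussian columns are appended.

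For (ii), we use the following bound of Bobkov and Chistyakov (2014). If independent vectors in $\mathbb R^{2k}$ have densities bounded by $M_j$, then the supremum $M$ of the density of their sum satisfies $M^{-1/k}\ge e^{-1}\sum_jM_j^{-1/k}$. For $\|\theta\|\ge1/2$, the density of $Z\theta$ is thus at most $(4eL)^k$. Hence $\mathbb P(\|Z\theta\|^2\le9ck)\le(CLc)^k$.

On the event in (ii), at least half of the ball of radius $\sqrt{c/2}$ about a least singular vector satisfies $\|Z\theta\|^2\le9ck$. Integrating over $1/2\le\|\theta\|\le2$ bounds the probability of the event by $2(8/c)^d(CLc)^k$. Take $c$ small. □

By the ergodic theorem, $\|Z\|_F^2/(kd)\to1$ in $L^1$ for the signal matrix. Thus $s_{\min}(Z)^2\ge ck$ with probability tending to one.

We now apply Section 5 to the signals.

**Proposition 11.** *In either experiment there are $\beta=\beta_n\to1$ and auxiliary models, with $X$ coupled to $Z$, such that*

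$$\mathbb E\|X-U\|_F^2+\mathbb E\|X-Z/\sqrt\nu\|_F^2=o\big((1-\beta)^2d\big),\tag{10}$$

*and the following hold.*

*(i) If $\mathrm{MI}(X;T\mid A)=o(nd)$, then $\mathbb E\operatorname{tr}(Q_T-D_q)_+=o(d)$, where $\mathcal G=\sigma(A)$.*

*(ii) For some $s_n\to0$, $\ \mathbb E\big\|\mathbb E[X\mid A,Y_{s_nI}]\big\|_F^2\ge\operatorname{tr}D_q-o(d)$.*

*Proof of Proposition 11.* First fix $\beta$, and take $Z'$ from Lemma 10 with $\varepsilon=(1-\beta)^2$. Let $X$ be the metric projection of $Z'/\sqrt\nu$ onto $\{\|X\|\le1\}$. It has the Lipschitz property required in Section 5. Since $U$ is the isometry nearest to $Z/\sqrt\nu$, the left side of (10) is eventually at most $C\varepsilon^2d$.

By Lemma 6(i), uniformly over $0\preceq S\preceq2(1-\beta)^{-1}I$,

$$F(0,S)=\mathbb E\operatorname{tr}(XSX^*)-\frac{\mathcal J(\sqrt\nu XS^{1/2})}\nu=\operatorname{tr}S-\frac{\mathcal J(ZS^{1/2})}\nu+O((1-\beta)d).$$

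The constants here do not depend on $\beta$.

Now let $\beta\to1$ so slowly that the errors in Theorem 9, and in Lemma 7 for $K=1$ and each rational $s$, remain $o(d)$. Define

$$\Phi(R,S)=\operatorname{tr}R+\alpha\log\det(I+S/\alpha)-\mathcal J\big(Z(R+S)^{1/2}\big)/\nu.$$

Substitute $S=\alpha\Lambda$ in Theorem 9 and use (5). Uniformly over $0\preceq R\preceq I$, we get $F(m,R)\le\sup_{S\succeq0}\Phi(R,S)+o(d)$. For $S$ of bounded norm, we also get $F(m,R)\ge\Phi(R,S)-o(d)$.

Let $\Phi_*=\varkappa\sum_j\phi_j(r_j)$. Taking $S=\operatorname{diag}((r_j-s)_+)$ and using (9), we have, for small $s\ge0$,

$$F(m,sI)\ge\Phi_*+s\operatorname{tr}D_q-Cs^2d-o(d).\tag{11}$$

For an upper bound, let $0\preceq E\preceq I$. Apply Lemma 6(ii) to $S'=S+sE$, with eigenvalues $\lambda_k$ and weights $\pi_{jk}$. By concavity of $\log\det$,

$$\Phi(sE,S)\le\sum_{j,k}\pi_{jk}\varphi_j(\lambda_k)+s\operatorname{tr}\{Eq(S')\}.$$

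Also $\|q(S')-D_q\|_F^2=\sum_{j,k}\pi_{jk}\{q(\lambda_k)-q(r_j)\}^2$. For any $\eta>0$, therefore,

$$\Phi(sE,S)\le s\operatorname{tr}(ED_q)+s\eta d+\sum_j\sup_{\lambda\ge0}\Big[\varphi_j(\lambda)+\frac s\eta\{q(\lambda)-q(r_j)\}^2\Big].$$

By (9) and the uniqueness of $r_j$, the limit in $n$ of each supremum is $\varkappa\phi_j(r_j)+o(s)$ as $s\to0$. Hence, uniformly in $E$,

$$F(m,sE)\le\Phi_*+s\operatorname{tr}(ED_q)+s\,\omega(s)d+o(d),\tag{12}$$

where $\omega(s)\to0$ as $s\to0$. In particular, $F(m,0)=\Phi_*+o(d)$.

Part (i) follows from (12) and Lemma 7 with $P=D_q$. Part (ii) follows from (11), (5) and convexity, on letting $s\to0$ slowly. □

The data provide vectors exactly orthogonal to the signals, whereas the auxiliary model provides nearly orthogonal ones. The next proof shows that $o(nd)$ additional information closes this gap.

**Proposition 12.** *In either experiment, let $\mathcal S$ be a random $d$-dimensional subspace of $\mathbb C^N$ with $\mathrm{MI}(Z;\mathcal S\mid V)=o(nd)$. Then*

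$$\mathbb E\operatorname{tr}(U^*P_{\mathcal S}U-D_q)_+=o(d).$$

*Proof of Proposition 12.* *Step 1: coupling the subspaces.* Realize $V$ as the orthogonal complement of the range of $A_0=(I-UU^*)B$. Let $V_A$ be the orthogonal complement of the range of $A$.

The inequality of Powers and Størmer (1970) states that $\|P^{1/2}-P'^{1/2}\|_F^2\le\operatorname{tr}|P-P'|$ for $P,P'\succeq0$. With (10), it gives $\mathbb E\|A-A_0\|_F^2=o(nd)$. Furthermore, $s_{\min}(A_0)\ge c\sqrt n$ with probability tending to one, and $A-A_0$ has rank at most $2d$.

The squared sines of the principal angles between $V$ and $V_A$ thus have a sum that is at most $2d$ and is $o_p(d)$. Rotating through these angles gives a unitary $O$ with

$$OV=V_A,\qquad\mathbb E\|O-I\|_F^2=o(d).$$

*Step 2: a random rotation.* Let $M$ be an independent unitary $N\times N$ matrix whose Haar density is proportional to $\exp(\lambda N\operatorname{Re}\operatorname{tr}M)$. Let $\lambda\to\infty$ so slowly that $\lambda\mathbb E\|O-I\|_F^2=o(d)$.

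By symmetry, $\mathbb EM=\mu I$ with $\mu$ real. An operator norm ball of radius $\varepsilon$ has Haar measure at least $(\varepsilon/3)^{2N^2}$. Therefore

$$\mathbb P\big(\operatorname{Re}\operatorname{tr}M\le N(1-2\varepsilon)\big)\le e^{-\lambda\varepsilon N^2}(3/\varepsilon)^{2N^2}\to0.$$

So $\mu\to1$ and $\mathbb E\|MU-U\|_F^2=o(d)$. For fixed $O$, a direct calculation gives

$$\mathrm{KL}(\mathbb P_{MO^{-1}}\,\|\,\mathbb P_M)=\tfrac12\lambda N\mu\|O-I\|_F^2,\tag{13}$$

and the mean of this is $o(nd)$.

*Step 3: $\mathrm{MI}(M;MU)=o(nd)$.* Let $\mathcal K$ denote relative entropy from the uniform law on isometries. Then $\mathrm{MI}(M;MU)=\mathcal K(U)-\mathcal K(MU)$.

Let $\gamma_v$ be the i.i.d. circular Gaussian law with variance $v=\lim\nu/N$. Put $Z^\circ=MU(G^*G)^{1/2}$, where $G\sim\gamma_v$ is an independent $N\times d$ matrix. Polar decomposition shows that

$$\mathcal K(U)\le\mathrm{KL}(\mathbb P_Z\|\gamma_v),\qquad\mathcal K(MU)=\mathrm{KL}(\mathbb P_{Z^\circ}\|\gamma_v).$$

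By (10) and Step 2, $\mathbb E\|Z^\circ-Z\|_F^2=o(nd)$.

By (A3), each signal has a finite relative entropy rate $h_j=\sup_bb^{-1}\mathrm{KL}(\mathbb P_{z_j(1:b)}\|\gamma_v)$. By the variational formula for relative entropy, there are $b$ and a bounded Lipschitz $\psi$ with

$$\mathbb E\psi(z_j(1{:}b))-\log\int e^\psi d\gamma_v\ge b(h_j-\varepsilon).$$

The same is true of the appended entries. Sum these test functions over disjoint blocks and over columns, and apply the variational formula to $Z^\circ$. We get

$$\mathrm{KL}(\mathbb P_{Z^\circ}\|\gamma_v)\ge\mathrm{KL}(\mathbb P_Z\|\gamma_v)-\varepsilon Nd-o(nd).$$

As $\varepsilon$ is arbitrary, the claim follows.

*Step 4: resampling.* Draw $(M',Z')$ from the conditional law of $(M,Z)$ given $MU$, conditionally independently of everything else. The law of $MV$ given $(M,Z)$ depends only on $MU$. Hence, with $V'=M'^{-1}MV$, the pair $(Z',V')$ has the law of $(Z,V)$. Draw $\mathcal S'$ from $(Z',V')$ as $\mathcal S$ is drawn from $(Z,V)$, and put

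$$T=(MO^{-1},M',\mathcal S').$$

The space $V'=M'^{-1}(MO^{-1})V_A$ is determined by $A$ and the first two entries of $T$. By the chain rule, $\mathrm{MI}(X;T\mid A)$ is at most the mean of (13), plus $\mathrm{MI}(M;MU)$, plus $\mathrm{MI}(Z;\mathcal S\mid V)$. This is $o(nd)$.

Let $S$ be a $T$-measurable orthonormal basis of $M'\mathcal S'$. Adjoin to $T$ the matrix $S^*X$ rounded to accuracy $d/n$ in operator norm. This adds entropy at most $2d^2\log(3n/d)=o(nd)$. Now

$$Q_T\succeq\bar X_T^*SS^*\bar X_T\succeq X^*SS^*X-o(1)I.$$

Also, $\mathbb E\|X-MU\|_F^2=o(d)$, and $(MU)^*SS^*(MU)$ has the law of $U^*P_{\mathcal S}U$. Proposition 11(i) completes the proof. □

It remains to pass from sample correlations to the gain matrix. For a $d$-dimensional $\mathcal S\subset V$, call $\{g\in\mathbb C^p:(Z\ Z_0)g\in\mathcal S\}$ its *gain space*. Let $\Pi(\mathcal S)$ be the upper left $d\times d$ block of the orthogonal projection onto the gain space. The following is a form of the Wishart calculation of Reed, Mallett, and Brennan (1974).

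**Lemma 13.** *If $\mathcal S\subset V$ is conditionally independent of $Z_0$ given $(Z,V)$, then*

$$\Pi(\mathcal S)\approx\chi(U^*P_{\mathcal S}U),\qquad\chi(t)=\frac{\alpha t}{1-(1-\alpha)t}.$$

*Moreover, $\chi(D_q)=D_\rho$, and $\operatorname{tr}\{\chi(P)-\chi(P')\}_+\le\alpha^{-1}\operatorname{tr}(P-P')_+$ for $0\preceq P,P'\preceq I$.*

*Proof of Lemma 13.* Let $O$ be an orthonormal basis of the part of $V$ orthogonal to $U$, and write $Z_0=UW+OT$. Given $(Z,V,\mathcal S)$, the matrices $W\sim\gamma$ and $T$ are independent, and $TT^*$ is complex Wishart of order $p-d$ with $N-d$ degrees of freedom.

Let $S$ be an orthonormal basis of $\mathcal S$. Put $K=U^*S$ and write $\sqrt\nu S=ZG_1+Z_0G_0$. Then

$$G_0=\sqrt\nu\,T^{-1}O^*S,\qquad K=(Z^*Z/\nu)^{1/2}G_1+WG_0/\sqrt\nu.$$

The inverse of any $d$-dimensional compression of $(TT^*)^{-1}$ is Wishart with $m+d$ degrees of freedom. Since $d=o(m)$,

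$$\|G_0^*G_0-\alpha^{-1}(I-K^*K)\|=o_p(1).$$

Thus $\|WG_0\|=O_p(\sqrt d)$. Lemma 10(ii) gives $\|G_1\|=O_p(1)$, and then (10) gives $G_1\approx K$.

Put $\Sigma=K^*K+\alpha^{-1}(I-K^*K)\succeq I$. The Gram matrix of $\binom{G_1}{G_0}\Sigma^{-1/2}$ is $\approx I$. Passing to its polar factor, we obtain $\Pi(\mathcal S)\approx K\Sigma^{-1}K^*=\chi(KK^*)$.

The identity $\chi(D_q)=D_\rho$ is direct. Finally,

$$\chi(P)-\chi(P')=\alpha\int_0^1R_t(P-P')R_t\,dt,$$

where $R_t=\{I-(1-\alpha)(tP+(1-t)P')\}^{-1}$ has norm at most $1/\alpha$. This gives the inequality. □

*Proof of Theorem 3(i).* In the extended experiment, let $\Omega^\top$ be the inverse of the $p\times p$ matrix of appended rows. It is independent of the $n$ source vectors. The matrix $(Z\ Z_0)\Omega^\top$ consists of the data matrix placed on top of $I_p$. Its column space $V$ therefore determines the data.

For any estimator, the columns of $(Z\ Z_0)\hat G^\top$ thus lie in a $d$-dimensional $\mathcal S\subset V$ determined by $V$ and the auxiliary randomness. Proposition 12 and Lemma 13 give

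$$\operatorname{tr}\{\Pi(\mathcal S)-D_\rho\}_+=o_p(d).\tag{14}$$

The $j$th term of the sum in (2) is at most $\Pi(\mathcal S)_{jj}$. Hence $\mathrm{MD}^2\ge1-d^{-1}\operatorname{tr}D_\rho-o_p(1)=\mathfrak m_n-o_p(1)$.

For an affine equivariant estimator, the law of $\hat G$ is the same for every $\Omega$. So the bound holds for every sequence of mixing matrices, and so does (14) when $\hat\Gamma$ has rank $d$. □

## 7. A blind estimator attaining the bound

The estimator first generates a long list of candidates and then chooses among them on held-out observations. We work in the plain experiment.

A *recipe* consists of $\beta$ and $s$, where $1/(1-\beta)$ and $1/s$ are integers between $2$ and $n$, and of one of the first $n$ block maps for each of the $d$ columns. There are at most $n^{d+2}$ recipes. Each defines an auxiliary model as in Proposition 11, and hence a posterior mean function $\bar X(A,Y)=\mathbb E[X\mid A,Y_{sI}=Y]$.

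The conditional law of $A_0=(I-UU^*)B$ given $(Z,V)$ depends on $V$ alone. Indeed, $A_0$ is a uniform orthonormal basis of $V^\perp$ times the square root of an independent Wishart matrix with $N-d$ degrees of freedom. To draw a *candidate* from a recipe, draw $A_0$ from this law and compute

$$P_V\,\bar X\big(\sqrt\beta A_0+\sqrt{1-\beta}\,W,\ W'\big).$$

The candidate is the span of the columns, completed at random to a $d$-dimensional subspace of $V$ if necessary.

**Lemma 14.** *Fix $\delta>0$ and draw $\lceil e^{\delta nd}\rceil$ candidates independently from each recipe. Then the minimum of $\|\Pi(\mathcal S)-D_\rho\|_F^2$ over the candidates is $o_p(d)$.*

*Proof of Lemma 14.* By slowing down the limits, we may assume that the models and the $s_n$ of Proposition 11 come from recipes. For such a recipe, consider the ideal candidate $\mathcal S$ obtained by evaluating $\bar X$ at

$$A=\sqrt\beta(I-XX^*)^{1/2}B+\sqrt{1-\beta}\,W,\qquad Y=\sqrt{\nu s}X+W'.$$

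The triple $(X,A,Y)$ follows the auxiliary model.

Given $(Z,X,B)$, the ideal and the actual arguments of $\bar X$ are Gaussian with the same covariance. Their relative entropy is

$$\frac\beta{1-\beta}\big\|(I-XX^*)^{1/2}B-A_0\big\|_F^2+\nu s\|X\|_F^2.$$

Its mean is $o(nd)$ by (10) and the Powers–Størmer inequality. Let $\xi$ be the relative entropy of the law of the ideal candidate given $(Z,V)$ from the law of an actual candidate given $V$. By convexity, $\mathbb E\xi=o(nd)$. In particular, Proposition 12 applies to $\mathcal S$.

On the other hand, Proposition 11(ii) gives

$$\mathbb E\operatorname{tr}(U^*P_{\mathcal S}U)\ge d-\mathbb E\|U-\bar X\|_F^2\ge\operatorname{tr}D_q-o(d).$$

Together these bounds yield $U^*P_{\mathcal S}U\approx D_q$. Drawing $\mathcal S$ conditionally independently of $Z_0$, we get $\Pi(\mathcal S)\approx D_\rho$ from Lemma 13.

Fix $\varepsilon>0$. With probability tending to one, the event $\|\Pi(\mathcal S)-D_\rho\|_F^2\le\varepsilon d$ has conditional probability at least $1/2$ given $(Z,Z_0)$. By data processing, an actual candidate then satisfies it with conditional probability at least $e^{-2\xi}/4=e^{-o_p(nd)}$. So one of the $\lceil e^{\delta nd}\rceil$ draws does, with probability tending to one. □

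To choose among the candidates, we use a smoothed minimum entropy contrast, compare Pham (2002). For a stationary process $y$, put

$$e(y)=\sum_{b\ge1}2^{-b}\mathcal J(y(1{:}b)).$$

Let $\binom{G_1}{G_0}$ be an orthonormal basis of a gain space. Its $l$th output has the law of

$$y_l=\sum_j(G_1)_{jl}z_j+\Big(1-\sum_j|(G_1)_{jl}|^2\Big)^{1/2}W.$$

Define $\mathcal H(G_1)=\{d^{-1}\sum_le(y_l)\}^{1/2}$. By Lemma 6(i), $G_1\approx G_1'$ implies $\mathcal H(G_1)-\mathcal H(G_1')=o_p(1)$.

The empirical version, for a $k\times d$ matrix $Y$, is

$$\hat{\mathcal H}(Y)=\Big\{\frac1d\sum_{l=1}^d\sum_{b\le k}2^{-b}\mathcal J(\xi_{lb})\Big\}^{1/2}.$$

Here $\xi_{lb}$ is uniform on the $\lfloor k/b\rfloor$ consecutive disjoint length-$b$ blocks of column $l$. By Lemma 6(i), $\hat{\mathcal H}$ is $2(kd)^{-1/2}$-Lipschitz. We use the same definition for a single column.

**Lemma 15.** *Let $\mathcal T$ consist of $k$ consecutive times, with $d=o(k)$. Consider at most $e^{\delta kd}$ random gain spaces which, jointly with the signals, are independent of the noise on $\mathcal T$. For an orthonormal basis $\binom{G_1}{G_0}$ of one of them, let $Y$ be its output on $\mathcal T$, and let $\tilde Y=Y(Y^*Y/k)^{-1/2}$. Uniformly over the spaces and their bases,*

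$$\|Y-\tilde Y\|_F/\sqrt{kd}+|\hat{\mathcal H}(\tilde Y)-\mathcal H(G_1)|\le C\sqrt\delta+o_p(1).$$

*Proof of Lemma 15.* For each space we can write $Y=\mathcal Z\Theta$. Here $\Theta$ is a $2d\times d$ isometry with upper block $G_1$, and $\mathcal Z=(Z_{\mathcal T}\ W)$. The matrix $W$ depends on the space but not on the basis, and it has law $\gamma$ given the signals and the list. Put

$$\omega(\mathcal Z)=\sup_\Theta|\hat{\mathcal H}(\mathcal Z\Theta)-\mathcal H(G_1)|+(kd)^{-1/2}\min_{O^*O=I}\|\mathcal Z-\sqrt k\,O\|_F.$$

The quantity in the lemma is at most $3\omega(\mathcal Z)$. The function $\omega$ is $3(kd)^{-1/2}$-Lipschitz. By Gaussian concentration in $W$ and a union bound, it suffices to prove $\mathbb E\omega\to0$ for one space. As $\omega$ is bounded in $L^2$, convergence in probability is enough.

Fix $\varepsilon>0$ and $b_0$ with $\sum_{b>b_0}b2^{-b}\le\varepsilon^2$. Take $\mathcal Z'=(Z'\ W)$ from Lemma 10(i), with $\tau$ a multiple of $b_0!$. This changes $\omega$ by $O(\varepsilon)$ in mean, and the second term of $\omega(\mathcal Z')$ tends to zero. By Minkowski's inequality, the first term is at most

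$$\sup_{\|\theta\|=1}\big|\hat{\mathcal H}(\mathcal Z'\theta)-e(y_\theta)^{1/2}\big|,$$

where $y_\theta$ is the combination of the signals and $d$ white noises with coefficients $\theta$.

The length-$\tau$ blocks of $\mathcal Z'\theta$ are i.i.d., with fourth moments bounded uniformly in $\theta$. Their empirical laws thus converge in mean in quadratic Wasserstein distance, uniformly in $\theta$. By Lemma 6(i), $\mathbb E\hat{\mathcal H}(\mathcal Z'\theta)$ is within $C\varepsilon+o(1)$ of $e(y_\theta)^{1/2}$.

Further, $\hat{\mathcal H}(\mathcal Z'\theta)$ is $O(k^{-1/2})$-Lipschitz in the underlying Gaussian variables. Both functions in the supremum are $O_p(1)$-Lipschitz in $\theta$. Concentration on an $\varepsilon$-net of $e^{O(d)}$ points bounds the supremum by $C\varepsilon+o_p(1)$. □

The last lemma shows that a nearly optimal contrast forces separation. We use the Shannon–Stam inequality for differential entropy $h$. For independent square integrable vectors $\xi_i$ with finite entropies and positive weights $t_i$ summing to one,

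$$h\Big(\sum_i\sqrt{t_i}\,\xi_i\Big)\ge\sum_it_ih(\xi_i).$$

With two summands, equality holds only if both are Gaussian with the same real covariance matrix (Carlen and Soffer 1991). Applying this to the vectors $y(1{:}b)+W$ gives the same inequality and equality case for $e$.

**Lemma 16.** *Assume (A4). Let $G_1$ be a sequence of $d\times d$ contractions with*

$$\operatorname{tr}(G_1G_1^*-D_\rho)_+=o(d),\qquad\mathcal H(G_1)\le\mathcal H(D_\rho^{1/2})+o(1).$$

*Then $\max_\pi\sum_j|(G_1)_{j\pi(j)}|^2\ge\operatorname{tr}D_\rho-o(d)$.*

*Proof of Lemma 16.* Call $j$ active if $\rho_j>0$. The inactive rows of $G_1$ have total squared norm $o(d)$. Set them to zero, divide the active rows by $\sqrt{\rho_j}$, and truncate the singular values at one. This gives a contraction $K$ with $G_1\approx D_\rho^{1/2}K$, so we may assume equality. Sums over $j$ below run over the active indices.

Put $w_j=\sqrt{\rho_j}z_j+\sqrt{1-\rho_j}\,W$, with independent noises. Then $y_l$ has the law of $\sum_jK_{jl}w_j$ plus independent white Gaussian noise.

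Standard white Gaussian noise is the only centered unit variance process that attains the maximal value $e_0=2\log2$ of $e$. Such a signal is inactive. Hence $c_j=e_0-e(w_j)$ is bounded away from zero over active $j$. The Shannon–Stam deficits

$$\delta_l=e(y_l)-e_0+\sum_j|K_{jl}|^2c_j$$

are nonnegative. The hypothesis on $\mathcal H$ says that

$$\sum_l\delta_l+\sum_jc_j\Big(1-\sum_l|K_{jl}|^2\Big)=o(d).\tag{15}$$

We claim that along any sequence of columns with deficit tending to zero, the weights $t_j=|K_{jl}|^2$ satisfy $\sum_jt_j(1-t_j)\to0$. Normalized sums of the $w_j$ and white noise have uniformly integrable squares. So their block laws converge in quadratic Wasserstein distance along subsequences, and $e$ is continuous under this convergence.

First, for any $\varepsilon_n\to0$, the weights below $\varepsilon_n$ have total mass tending to zero. Otherwise, along a subsequence, those belonging to one signal law have mass bounded below. That law occurs repeatedly and is non-Gaussian by (A4). By Lindeberg's theorem, the normalized sum of this group has a Gaussian subsequential limit. Its covariance is a mixture of phase rotations of the covariance of $w_j$. By concavity of $\log\det$ and the Gaussian maximum entropy property, the limit has a value of $e$ strictly above $e(w_j)$. The deficit is then bounded below, a contradiction.

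Second, no weight $t_j$ has a subsequential limit in $(0,1)$. Otherwise, apply the equality case to this summand and the normalized sum of the others. After a phase rotation, $w_j$ is Gaussian and has the same law as the limits of both the remainder and the whole output. If another weight also stays away from zero, the same argument applies to it, contradicting (A4). If not, the first step shows that the remainder is white Gaussian noise in the limit. Then so is $w_j$, contradicting $c_j>0$.

These two facts prove the claim. Together with (15), it gives $\sum_j(1-\sum_l|K_{jl}|^4)=o(d)$. All but $o(d)$ active rows of $K$ therefore contain an entry of modulus $1-o(1)$. As $K$ is a contraction, these entries lie in distinct columns. □

*Proof of Theorem 3(ii).* We first define the estimator. Let $\mathcal T_0$ be the last $\lceil\sqrt{nd}\rceil$ times. For each integer $2\le i\le\log(n/d)$, let $\mathcal T_i$ be the $\lfloor n/i\rfloor$ times preceding $\mathcal T_0$.

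1. For each $i$, and each $n'>p$ such that the first $n'$ times precede $\mathcal T_i$, draw $\lceil e^{nd/i^2}\rceil$ candidates per recipe from the first $n'$ observations. Each candidate corresponds to a $d$-dimensional space of linear filters of $\mathbf x_t$. Values of $i$ with no such $n'$ are skipped.
2. Score each of these filter spaces by the minimum of $\hat{\mathcal H}$ over its outputs on $\mathcal T_i$ with $Y^*Y=|\mathcal T_i|I$. For each $i$, keep a space with the smallest score.
3. Among the spaces kept, let $\hat\Gamma$ be a filter matrix whose output on $\mathcal T_0$ minimizes $\hat{\mathcal H}$ subject to $Y^*Y=|\mathcal T_0|I$.

The procedure is defined for all large $n$ and does not involve the signal laws. All steps, including the breaking of ties, can be carried out on the column space of the data matrix. The estimator is thus affine equivariant.

Its transposed gain is $\binom{G_1}{G_0}D$. Here $\binom{G_1}{G_0}$ is an orthonormal basis with output $Y$ on $\mathcal T_0$, and $D=(Y^*Y/|\mathcal T_0|)^{-1/2}$.

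Fix a regular $\alpha'<\alpha$, with corresponding matrix $D_{\rho'}$. For every large fixed $i$, the value $n'=\lfloor p/(1-\alpha')\rfloor$ is eventually allowed. By Lemma 14, some candidate has $\Pi\approx D_{\rho'}$. Its gain space has an orthonormal basis with upper block $\Pi^{1/2}\approx D_{\rho'}^{1/2}$.

Lemma 15 applies to step 2 with $\delta=2/i$, and to step 3 with arbitrarily small $\delta$. Consequently,

$$\mathcal H(G_1)\le\mathcal H(D_{\rho'}^{1/2})+Ci^{-1/2}+o_p(1).$$

Let $i\to\infty$ and then $\alpha'\uparrow\alpha$. By Lemma 2, $\mathcal H(G_1)\le\mathcal H(D_\rho^{1/2})+o_p(1)$. By (14), $\operatorname{tr}(G_1G_1^*-D_\rho)_+=o_p(d)$. Applying Lemma 16 along almost surely convergent subsequences gives

$$\max_\pi\sum_j|(G_1)_{j\pi(j)}|^2\ge\operatorname{tr}D_\rho-o_p(d).$$

Finally, Lemma 15 gives $D^{-1}\approx I$. Lemma 10(ii), applied to the at most $\log n$ matrices $(Z_{\mathcal T_0}\ W)$, gives $\|D\|=O_p(1)$. Hence $D\approx I$, and the factor $D$ changes (2) by $o_p(1)$. Thus $\mathrm{MD}^2(\hat\Gamma)\le\mathfrak m_n+o_p(1)$, and part (i) gives equality. The statement about expectations follows because $0\le\mathrm{MD}\le1$. □

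## 8. Final remarks

Theorem 3 gives an absolute benchmark for the MDI. Under its assumptions, each of $o(n)$ signals can, on average, be extracted as well as if it were the only signal and its law were known. Proposition 5 shows that this can fail once the signals number a fixed fraction of the sample size.

Our estimator examines exponentially many candidates, and we make no claim about polynomial time methods. The low-degree lower bounds of Auddy and Yuan (2023) suggest a computational gap for some i.i.d. signals. The theorem also leaves out the exceptional values of $\alpha$, and noise that is non-Gaussian or serially dependent.
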